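# The Exact Cost of Locating Salient Items With Compressive Linear Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive saliency sensing uses linear combinations of $n$ vectors to locate the few that lie outside a "common set" $\mathcal Z\subset\mathbb R^p$. Under additive closure conditions on $\mathcal Z$, it is known that $O(k\log n)$ measurements suffice for $k$ outliers. This paper removes those conditions and determines the optimal number of nonadaptive measurements for every common set that is a countable union of analytic manifolds. The answer depends on one number $R$, the largest ratio $\dim(\mathcal Z\cap F)/\dim F$ over affine subspaces $F$, computed after factoring out the directions along which $\mathcal Z$ is invariant. Success with probability one takes $Rn+(1-R)k+O(p)$ measurements, and error probability $\delta$ takes $(1-\delta)^{1/k}Rn+(1-R)k+o(n)$. Consequently, locating outliers is as expensive as reconstructing the whole collection modulo those directions. For semialgebraic common sets we attain the same rate with coefficients in $\{0,1\}$, and show that for fixed $k$ the only possible orders of growth are then $\log n$, $n/\log n$ and $n$.**

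## I. Introduction

Let $X=[X_1,\dots,X_n]$ be a collection of items in $\mathbb R^p$, most of which belong to a known *common set* $\mathcal Z$, with $\emptyset\ne\mathcal Z\ne\mathbb R^p$. Following Haupt [1], we call the remaining items outliers, and call
$$\operatorname{salsupp}(X)=\{j: X_j\notin\mathcal Z\}$$
the *salient support*. Haupt showed that $O(k\log n)$ random linear combinations of the items locate $k$ outliers under two closure conditions: admissible combinations of common items remain in $\mathcal Z$, and a combination containing exactly one outlier does not. His examples were sparse vectors, the simple signals of Donoho and Tanner [2], and outliers from a subspace.

The last example is the most suggestive. The common items have $\Theta(n)$ real degrees of freedom, yet the outliers are found without learning them. It supports a central hope of compressive signal processing, that inference can be much cheaper than reconstruction [3]. However, manifolds, unions of subspaces and most other models of typical data fail the closure conditions. We ask which common sets permit compressive outlier location, and at what cost.

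### A. Problem Statement

We use the measurement model of [1]. A *scheme* with coefficient set $\mathcal C\subseteq\mathbb R$ draws a random matrix $A\in\mathcal C^{m\times n}$, with columns $a_1,\dots,a_n$, independently of the data. It observes the $m$ columns of
$$Y=XA^\top=\sum_{j=1}^n X_ja_j^\top, \tag{1}$$
and estimates $\operatorname{salsupp}(X)$ by a Borel function of $(A,Y)$.

Let $m_{\mathcal C}(n,k,\delta)$ be the least $m$ for which some scheme has error probability at most $\delta$ on every $X$ with at most $k$ outliers. Measuring the items individually gives $m_{\mathbb R}\le m_{\{0,1\}}\le n$.

### B. Assumptions

We replace the closure conditions by a regularity condition.

**Assumption (Tameness).** *The set $\mathcal Z$ is tame, meaning that it is a countable union of embedded real-analytic submanifolds.*

Every semialgebraic set, and every countable set, is tame. Tame sets are exactly the countable unions of globally subanalytic sets, so the standard theory of the latter [4] gives the following facts.

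- Tameness is preserved by finite intersections and products, and by images and preimages under polynomial maps.
- The dimension of a tame set, which is the largest dimension of its pieces, equals its Hausdorff dimension and is additive under products.
- If a coordinate projection $E\to E'$ of tame sets has fibers of dimension at most $e$, then $\dim E\le\dim E'+e$.

Let $H$ be the largest linear subspace with $\mathcal Z+H=\mathcal Z$. A *flat* is an affine subspace. We define the *saliency rate*
$$R=R(\mathcal Z)=\max_F\frac{\dim(\mathcal Z\cap F)}{\dim F}, \tag{2}$$
where $F$ ranges over the flats in $H^\perp$ that have positive dimension and meet $\mathcal Z$.

*1) Translates of a Subspace:* We have $R=0$ exactly when $\mathcal Z$ is a countable union of translates of one subspace. This includes the three common sets of [1], namely $\{0\}$, $\mathbb Z$ and a subspace. In all other cases $R\ge1/p$.

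*2) Curved Sets:* A connected analytic curve whose affine hull has dimension $q\ge2$ has $R=1/q$. A sphere in $\mathbb R^p$ has $R=1-1/p$.

*3) Cones:* If $\mathcal Z$ is closed under positive scaling and is not a subspace, then $\mathcal Z\cap H^\perp$ contains a ray, so $R=1$. This covers nontrivial unions of subspaces, sparse vectors and low-rank matrices, however small their dimension is relative to $p$.

### C. Our Contribution

We show that $R$ is the optimal number of measurements per common item. Our bounds on $m_{\mathbb R}(n,k,0)$ differ by at most $p+1$, and we find $m_{\mathbb R}(n,k,\delta)$ up to $o(n)$ for every fixed $\delta$ and all $k$.

The scheme attaining the upper bound reconstructs every item modulo $H$. Thus invariance along a subspace, the mechanism behind the subspace example of [1], is the only source of substantial savings over reconstruction. For instance, locating one outlier with probability one takes a bounded number of measurements when $\mathcal Z$ is a line, and exactly $n$ when $\mathcal Z$ is two crossing lines.

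We also treat pooled measurements, where $\mathcal C=\{0,1\}$. These attain the rate $R$ for every semialgebraic common set. Moreover, the closure conditions of [1] are, up to translation, necessary for $o(n/\log n)$ pools to suffice.

### D. Relation to Existing Works

Li and Haupt [5] extended compressive outlier location to an unknown subspace, using a two-step adaptive design and counting scalar measurements. Other works detect anomalies relative to a dictionary [6], or from repeated mixed observations of random variables [7]. To our knowledge, the optimal number of measurements of the form (1) was not known for curved common sets or for unions of subspaces.

Dimension governs *reconstruction* in the analog compression theory of Wu and Verdú [8] and of Alberti et al. [9]. Our upper bound for real coefficients adapts a standard dimension count from that literature and from [10]. Those converses do not apply here, because the salient support carries only $O(k\log n)$ bits.

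Our converse uses the classical flatness of the fibers of a Gauss map [11], and its relation to contact loci in the study of secant varieties, especially Chiantini and Ciliberto [12, Prop. 3.9]. We combine these ideas with a rank inequality to handle an arbitrary matrix $A$. The result, Lemma 3, is a nonlinear relative of the matroid union arguments used in rigidity theory [13]. A different connection between joins and matroid union appears in [14].

For pools, the upper bound follows the net and small-ball strategy of random matrix theory [15]. The lower bound combines the counting argument of coin weighing [16] with the standard indexing argument [17].

### E. A Note on Notation

We write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, we let $U_S=\operatorname{span}\{a_j:j\in S\}$ and $\operatorname{rk}(S)=\dim U_S$. For subspaces $V,U$, the space $V\otimes U$ is spanned by the matrices $vu^\top$, and $V\otimes a$ abbreviates $V\otimes\mathbb Ra$. The linear tangent space of a manifold $W$ at $z$ is $\operatorname{Tan}_zW$. A random quantity is $O_P(b_n)$ if its ratio to $b_n$ is bounded in probability. The set $\mathcal Z$ is fixed in all asymptotic statements.

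## II. Optimal Compressive Saliency Sensing

Projection onto $H^\perp$ commutes with (1) and preserves membership in $\mathcal Z$. Data lying in $H^\perp$ are also admissible inputs. The problems for $\mathcal Z$ and for $\mathcal Z\cap H^\perp\subset H^\perp$ are therefore equivalent. **In the algorithm and in the proofs involving $R$, we assume $H=\{0\}$.**

The main difficulty is the converse. Measurements that do not determine the common items may still satisfy an equation that an outlier would violate. For example, a sum of $s-1$ rank-one $s\times s$ matrices is always singular, although for $s\ge3$ the summands have more than $s^2$ parameters. We show that this does not lower the rate when the common items are drawn from a flat attaining (2). Below rate $R$, their contribution to $Y$ fills a linear space large enough to mask small changes in many items.

### A. Theoretical Guarantees

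**Theorem 1.** *Let $\mathcal Z$ be tame, with saliency rate $R$.*

*(a) For all $1\le k\le n$,*
$$Rn+(1-R)(k-1)\ \le\ m_{\mathbb R}(n,k,0)\ \le\ Rn+(1-R)k+p.$$
*The upper bound is attained by Gaussian measurements, which almost surely determine every item modulo $H$.*

*(b) For fixed $\delta\in(0,1)$, as $n\to\infty$ and uniformly in $1\le k\le n$,*
$$m_{\mathbb R}(n,k,\delta)=(1-\delta)^{1/k}Rn+(1-R)k+o(n). \tag{3}$$

In particular, when $k\to\infty$, any scheme that falls short of $Rn+(1-R)k$ by $\Omega(n)$ measurements has worst-case error probability tending to one.

**Theorem 2.** *(a) If $\mathcal Z$ is semialgebraic, there is a constant $K=K(\mathcal Z)$ such that, for fixed $\delta\in(0,1)$, all large $n$ and all $k\le n$,*
$$m_{\{0,1\}}(n,k,\delta)\le Rn+(1-R)k+Kn/\log n.$$
*Moreover, (3) also holds for $m_{\{0,1\}}$.*

*(b) Let $\mathcal Z$ be any nonempty set, tame or not, that is not a coset of an additive subgroup. For $\delta<1/2$, with $h$ the binary entropy in bits,*
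$$m_{\{0,1\}}(n,1,\delta)\ge\frac{(1-h(\delta))\,n}{\log_2(n+1)}.$$

Additive subgroups satisfy the closure conditions of [1] with $\mathcal C=\{0,1\}$, so part (b) is a converse to those conditions.

**Corollary 1.** *Let $\mathcal Z$ be semialgebraic, and fix $k\ge1$ and $\delta\in(0,1/2)$. Then $m_{\{0,1\}}(n,k,\delta)$ is*

- *$\Theta(\log n)$ if $\mathcal Z$ is a flat;*
- *$\Theta(n/\log n)$ if $\mathcal Z$ is a finite union of at least two distinct translates of one subspace;*
- *$((1-\delta)^{1/k}R+o(1))n$, with $R\ge1/p$, otherwise.*

As in [1], an outlier may be arbitrarily close to $\mathcal Z$, and the proof of Theorem 1 uses this freedom. When $R=1$, a single fixed outlier value already prevents compression.

**Proposition 1.** *Suppose $R=1$ and $\alpha\in(0,1)$. There is a point $o\notin\mathcal Z$, independent of $n$, such that every scheme with $m\le(1-\alpha)n$ errs with probability at least $\alpha/8$ on some collection with no outlier or with one outlier equal to $o$.*

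The optimal rate can be approached without solving a large nonlinear system. Algorithm 1 succeeds with probability one and uses at most $\lceil n/b\rceil(Rb+p)+kb$ measurements. For fixed $b$ and $k=o(n)$, this is $(R+p/b+o(1))n$, and each nonlinear subproblem has size independent of $n$.

> **Algorithm 1** Blockwise Saliency Sensing
>
> **Input:** Common set $\mathcal Z$, outlier bound $k$, block length $b$.
>
> **Collect Observations:** Split the items into $\lceil n/b\rceil$ blocks of size at most $b$. Take $\lfloor Rb\rfloor+p$ Gaussian measurements of each block, and $kb$ Gaussian measurements of the whole collection.
>
> **Screen Blocks:** For each block, find values in $\mathcal Z$ consistent with its measurements. Flag the block if there are none.
>
> **Estimate Support:** Subtract the unflagged blocks from the global measurements. Solve the resulting linear system for the flagged items, and report those outside $\mathcal Z$.

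### B. Proof of Main Result

Throughout, put $\Lambda=Rn+(1-R)k$.

#### 1) Part 1: Reconstruction from Gaussian measurements

**Lemma 1.** *Fix any $X\in\mathbb R^{p\times n}$ and $0\le k\le n$. Let $A$ have independent standard Gaussian entries and $m\ge\lfloor\Lambda\rfloor+p$ rows. Almost surely, no $X'\ne X$ with at most $k$ outliers satisfies $X'A^\top=XA^\top$.*

*Proof.* If $X'-X$ has rank $r\ge1$, write it as $BD$, where $D\in\mathbb R^{r\times n}$ has rank $r$ and some $r$ rows of $B\in\mathbb R^{p\times r}$ form the identity. Fix $r$, the positions of those rows, and a set $T$ of size $k$ containing the outliers of $X'$. There are finitely many such choices.

Consider the tame set of triples $(B,D,A)$ of this form with
$$X_j+BD_j\in\mathcal Z\quad(j\notin T),\qquad DA^\top=0.$$
The matrix $B$ has $r(p-r)$ free entries. Given $B$, each column $D_j$ with $j\notin T$ ranges over a set of dimension at most $Rr$, by (2). Hence $D$ ranges over a set of dimension at most $r\Lambda$. Given $D$, the matrix $A$ ranges over a space of dimension $m(n-r)$. The triples thus have dimension at most
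$$mn+r(p-r+\Lambda-m)<mn,$$
so their projection onto the coordinate $A$ is Lebesgue-null. ∎

The decoder outputs a smallest set $T$ for which $Y$ is consistent with some collection whose outliers lie in $T$. For each $T$ this is a tame, hence Borel, condition on $(A,Y)$. This proves the upper bound in Theorem 1(a).

Lemma 1 with $k=0$ also justifies Algorithm 1. Almost surely, the blocks containing outliers are flagged and all other blocks are recovered. At most $kb$ items remain, and the corresponding columns of the global matrix are almost surely independent.

#### 2) Part 2: When a sum of manifolds fills a linear space

We include a proof of the following classical fact.

**Lemma 2.** *Let $\Sigma$ be a smooth submanifold of a Euclidean space whose Gauss map $y\mapsto\operatorname{Tan}_y\Sigma$ has constant rank. Each level set of this map is locally an open subset of a flat.*

*Proof.* Write $\Sigma$ locally as the graph of a function $g$. The level sets correspond to those of $dg$. Their tangent spaces form the smooth bundle $N=\{w:d^2g(w,\cdot)=0\}$.

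Let $w,w'$ be sections of $N$, and let $e$ be a constant vector. Differentiating $d^2g(w,w')=0$ along $e$ gives $d^3g(e,w,w')=0$. Differentiating $d^2g(w,e)=0$ along $w'$ then gives $d^2g(\partial_{w'}w,e)=0$. Hence $\partial_{w'}w\in N$. The level sets of $dg$ therefore have zero second fundamental form, and are locally open subsets of flats. On each such piece $dg$ is constant, so $g$ is affine. ∎

Given weights $\rho_j\in[0,1]$, define
$$\phi(S)=\sum_{j\in S}\rho_j-\operatorname{rk}(S). \tag{4}$$
The next lemma makes no genericity assumption on $A$.

**Lemma 3 (Filling).** *Let $F$ be a flat with direction space $V$ of dimension $q\ge1$. For $j\in S$, let $W_j\subseteq F$ be a connected analytic submanifold of dimension $\rho_jq$ such that*
$$\dim(W_j\cap F')\le\rho_j\dim F'\quad\text{for every flat }F'\subseteq F. \tag{5}$$
*Suppose $\phi(S')\le\phi(S)$ for all $S'\subseteq S$. If the $X_j$ are independent and have densities on the $W_j$, then $\sum_{j\in S}X_ja_j^\top$ has a density on a translate of $V\otimes U_S$.*

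*Proof.* Define $\sigma(z)=\sum_{j\in S}z_ja_j^\top$ on $\prod_{j\in S}W_j$. It takes values in a translate of $V\otimes U_S$, and the image of its differential is
$$\Theta(z)=\sum_{j\in S}\operatorname{Tan}_{z_j}W_j\otimes a_j.$$
It suffices to find one point where $\Theta(z)=V\otimes U_S$. By analyticity and connectedness, $\sigma$ is then a submersion almost everywhere, so preimages of null sets are null.

Near a point where $d\sigma$ has maximal rank, $\sigma$ is a submersion onto a manifold $\Sigma$, and $\Theta(z)=\operatorname{Tan}_{\sigma(z)}\Sigma$. Let $\kappa$ be the dimension of $\ker d\sigma$ there. In this neighborhood choose $z^0$ so that the Gauss map of $\Sigma$ has maximal rank at $\sigma(z^0)$. Restrict to a small product neighborhood $\Omega$ of $z^0$, and replace $\Sigma$ by $\sigma(\Omega)$.

By Lemma 2, the Gauss level set through $\sigma(z^0)$ is now an open subset of $\sigma(z^0)+L$, for some subspace $L\subseteq V\otimes U_S$. Its preimage
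$$\Gamma=\{z\in\Omega:\Theta(z)=\Theta(z^0)\}$$
is a manifold of dimension $\kappa+\dim L$.

Since $\dim\Theta$ is constant on $\Omega$, a point $z\in\Omega$ lies in $\Gamma$ exactly when $\operatorname{Tan}_{z_j}W_j\otimes a_j\subseteq\Theta(z^0)$ for every $j$. Each condition involves one coordinate, so $\Gamma$ is a product $\prod_j\Gamma_j$. Set
$$V_j=\{v\in V:va_j^\top\in L\}.$$
Changing only the $j$th coordinate of $z^0$ within $\Gamma_j$ moves $\sigma$ by an element of $L$. Thus $\Gamma_j\subseteq W_j\cap(z^0_j+V_j)$, and (5) gives
$$\kappa+\dim L\le\sum_{j\in S}\rho_j\dim V_j. \tag{6}$$

We next bound $\dim L$ from below. Identify $V$ with $\mathbb R^q$. For $t\in[q]$, let $S_t$ consist of those $j\in S$ for which some vector of $V_j$ has its first nonzero entry in position $t$. By row reduction, each $j$ belongs to exactly $\dim V_j$ of these sets.

Let $L_t$ consist of the matrices in $L$ whose first $t-1$ rows vanish. Taking row $t$ is a linear map on $L_t$ with kernel $L_{t+1}$, and its image contains $a_j^\top$ for each $j\in S_t$. Hence $\dim L\ge\sum_t\operatorname{rk}(S_t)$. With (6), this yields
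$$\kappa\le\sum_{t=1}^q\phi(S_t)\le q\,\phi(S).$$
The rank of $d\sigma$ at $z^0$ is therefore
$$q\sum_{j\in S}\rho_j-\kappa\ \ge\ q\operatorname{rk}(S)=\dim(V\otimes U_S).\qquad∎$$

#### 3) Part 3: Reduction to a guessing problem

Let $T,Q\subseteq[n]$ be random disjoint sets, with $(T,Q)$ independent of $A$. We build random data in which the items in $Q$ are made into outliers by perturbations of size about $\epsilon$. Given $(T,Q)$, all draws are independent.

*Data for $R<1$.* Choose a flat $F$ attaining (2), with direction space $V$. Choose a connected analytic manifold $W\subseteq\mathcal Z\cap F$ of dimension $R\dim F$; it is a point if $R=0$. By (2), $W$ satisfies (5) with weight $R$.

Draw $X_j$ from a nondegenerate Gaussian on $F$ for $j\in T$, and from a fixed density on $W$ for $j\notin T$. Then add $\epsilon G_j$ to each item in $Q$, where $G_j$ is standard Gaussian on $V$. Since $\mathcal Z\cap F$ is null in $F$, the salient support is almost surely $T\cup Q$. Assign weights $\rho_j=1$ on $T$ and $\rho_j=R$ elsewhere.

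*Data for $R=1$.* Here $\mathcal Z$ contains an open line segment. Let $v$ be its direction and $V=\mathbb Rv$. For each $\epsilon>0$ there are $z_\epsilon\in\mathcal Z$ and $|t_\epsilon|\le\epsilon$ with
$$z_\epsilon+t_\epsilon v\notin\mathcal Z. \tag{7}$$
Otherwise, iteration would give $\mathcal Z+V=\mathcal Z$, contrary to $H=\{0\}$.

Draw $X_j$ uniformly from the segment for $j\in T$, and set $X_j=z_\epsilon$ for $j\notin T$. Then add $t_\epsilon v$ to each item in $Q$. The salient support is $Q$. Assign weights $\rho_j=1$ on $T$ and $\rho_j=0$ elsewhere.

In both cases, define the *masked set* $S=S(A,T)$ to be a maximizer of (4) over subsets of $[n]$ that has largest cardinality, with a fixed rule for ties. Adding an index of weight one, or a column already in the span, cannot decrease $\phi$. Hence
$$S\supseteq\{j:a_j\in U_T\}\supseteq T. \tag{8}$$
When $R<1$, the inequality $\phi([n])\le\phi(S)$ also gives
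$$Rn+(1-R)|T|-m\ \le\ R\,|S\setminus T|+|T|-\operatorname{rk}(T). \tag{9}$$

**Lemma 4.** *Let $\nu$ be the number of outliers in this construction, and let $\pi$ be the optimal probability of guessing $Q\cap S$ from $(A,T,Q\setminus S)$. A scheme with error probability at most $\delta$ on all collections with at most $k$ outliers satisfies*
$$1-\delta\le\pi+\Pr(\nu>k).$$

*Proof.* Condition on $(A,T,Q)$. Let $Y'$ be the observation obtained by omitting the perturbations in $Q\cap S$. Then $Y-Y'$ is independent of $Y'$, lies in $V\otimes U_S$, and tends to zero with $\epsilon$.

The matrix $Y'$ has an independent summand with a density on a translate of $V\otimes U_S$, and the law of this summand does not depend on $\epsilon$. For $R<1$, it is the unperturbed contribution of $S$, by Lemma 3. For $R=1$, the inequality $\phi(S)\ge\phi(T)$ forces $U_S=U_T$, and it is the contribution of $T$.

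Translation is continuous in $L^1$, so the total variation distance between the conditional laws of $Y$ and $Y'$ tends to zero. By bounded convergence, so does its average over $(A,T,Q)$.

The conditional law of $Y'$ depends only on $(A,T,Q\setminus S)$, and a correct support estimate reveals $Q\cap S$. The decoder run on $Y'$ therefore succeeds with probability at most $\pi$. Run on $Y$, it succeeds with probability at least $1-\delta-\Pr(\nu>k)$. Let $\epsilon\to0$. ∎

We need one more observation. Suppose each index is omitted from $T$ independently with probability $\tau$. Call $j$ *old* if $a_j\in U_{T\cap[j-1]}$, and *new* otherwise. Exactly $\operatorname{rk}(T)$ indices of $T$ are new, and every old index lies in $S$ by (8).

Let $J$ be either the set of old indices or the set of new ones. Whether $j\in J$ is determined by $A$ and $T\cap[j-1]$. Thus $\sum_{j\in J}(\mathbf 1_{\{j\notin T\}}-\tau)$ is a sum of martingale differences with total variance at most $\tau n$, and
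$$(1-\tau)\,|J\setminus T|=\tau\,|J\cap T|+O_P(\sqrt{\tau n}), \tag{10}$$
uniformly in $A$.

#### 4) Putting the Results Together

*Lower bound in (a).* Suppose $m<Rn+(1-R)(k-1)$. Let $\mathcal T$ be the family of sets of size less than $k$ if $R<1$, and the family of all subsets of $[n]$ if $R=1$. We claim that for every $A$, some $T\in\mathcal T$ has $S(A,T)\ne T$.

If $R=1$, then $m<n$, so some $a_j$ lies in the span of the other columns. Take $T=[n]\setminus\{j\}$ and use (8). If $R<1$, apply (9) to any $T$ of size $k-1$. Either $S\ne T$, or the columns in $T$ are dependent. In the latter case, delete a redundant index from $T$ and use (8). This proves the claim.

Now draw $T$ uniformly from $\mathcal T$, and $Q$ uniformly from the subsets of $[n]\setminus T$ of size at most one. Then $\nu\le k$. With positive probability, $S\ne T$ and $Q\setminus S=\emptyset$. On that event $Q\cap S$ is conditionally uniform on at least two values. Hence $\pi<1$, and Lemma 4 gives $\delta>0$. Part (a) follows.

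*Upper bound in (b).* By passing to subsequences, it suffices for all of (b) to treat constant $k$, and $k\to\infty$ with $k/n\to\gamma\in[0,1]$.

If $k\to\infty$, the upper bound follows from (a). If $k$ is constant, fix $\beta\in((1-\delta)^{1/k},1)$ and apply the scheme of (a) to $\lceil\beta n\rceil$ uniformly chosen items. These contain all outliers with probability at least $\beta^k-o(1)>1-\delta$. Let $\beta$ decrease to $(1-\delta)^{1/k}$.

*Lower bound in (b), constant $k$.* We may assume $R>0$ and $m\le n$. Put $N_0=n-|T|$ and $N_1=n-|S|$.

If $R<1$, take $T=\emptyset$. Then (9) gives $N_1/N_0\le m/(Rn)$. If $R=1$, omit each index from $T$ with probability $\tau=n^{-1/2}$. Every index outside $S$ is new and lies outside $T$, so (10) gives
$$N_1\le\frac{\tau m}{1-\tau}+O_P(n^{1/4}),\qquad\text{while}\qquad N_0=\sqrt n+O_P(n^{1/4}).$$
In both cases, with probability tending to one, $N_0\ge\sqrt n/2$ and $N_1/N_0\le m/(Rn)+o(1)$.

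Let $Q$ be a uniform $k$-subset of $[n]\setminus T$, or empty if $N_0<k$. Then $\nu\le k$. Given $(A,T)$ with $N_0\ge k$, a guessing rule is correct for at most one $Q$ per value of $Q\setminus S$. Its success probability is at most
$$\binom{N_0}{k}^{-1}\sum_{i=0}^k\binom{N_1}{i}\le\Big(\frac{N_1}{N_0}\Big)^k+O(1/N_0).$$
Lemma 4 gives $1-\delta\le(m/(Rn))^k+o(1)$, as required.

*Lower bound in (b), $k\to\infty$.* If $\gamma=0$ or $R=1$, the claim follows from the constant case, since $m_{\mathbb R}$ is nondecreasing in $k$. Otherwise, suppose that along a subsequence
$$m\le(R+(1-R)\gamma-2\alpha)n$$
for some $\alpha>0$. Choose $\gamma_1\in(0,\gamma)$ with $\gamma_1>\gamma-\alpha$, and put $\gamma_2=(\gamma-\gamma_1)/2$. Independently place each index in $T$ with probability $\gamma_1$, in $Q$ with probability $\gamma_2$, and otherwise in neither. Then $\Pr(\nu>k)\to0$.

Applying (10) to the old indices gives
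$$|T|-\operatorname{rk}(T)\le\frac{\gamma_1}{1-\gamma_1}|S\setminus T|+O_P(\sqrt n).$$
The left side of (9) is at least $\alpha n-O_P(\sqrt n)$, so $|S\setminus T|\to\infty$ in probability.

Given $(A,T,Q\setminus S)$, the indices in $S\setminus T$ belong to $Q$ independently, each with probability $\gamma_2/(1-\gamma_1)\in(0,1)$. Hence $\pi\to0$, contradicting Lemma 4. This completes the proof of Theorem 1. ∎

### C. Proofs for Pooled Measurements

For Theorem 2(a), let $m=\lceil\Lambda+Kn/\log n\rceil$, with $K\ge1$ to be chosen. If $m\ge n$, we measure the items individually, so assume $m<n$. Let $A$ have independent uniform $\pm1$ entries. Its measurements can be computed from $m+1$ pools, one of which contains every item. The extra pool and the rounding are absorbed by increasing $K$.

Fix $X$. We show that the conclusion of Lemma 1 holds with probability $1-o(1)$, uniformly in $X$ and $k$. Constants $c,C$ depend only on $\mathcal Z$ and may change from line to line. We use four standard results.

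- **(F1)** With probability $1-o(1)$, we have $\|A\|\le C\sqrt n$, and $\|Au\|\ge\sqrt m\,\|u\|/2$ for all $u$ with at most $\sqrt n$ nonzero entries [18, Thms. 5.39, 5.65]. Call this event $\mathcal E$.
- **(F2)** A family of $N\ge2$ polynomials of bounded degree in boundedly many real variables has $N^{O(1)}$ sign patterns [19].
- **(F3)** A semialgebraic subset of a unit cube, of dimension at most $d$, meets $O(\eta^{-d})$ cubes of a grid of side $\eta\le1$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials [20, Ch. 5].
- **(F4)** Let $\xi_j\in\mathbb R^r$ be independent and centered, with total covariance $I_r$. The probability that $\sum_j\xi_j$ lies in a given convex set differs from its standard Gaussian probability by $O(r^{1/4}\sum_j\mathbb E\|\xi_j\|^3)$ [21].

#### 1) Part 1: Normalizing the difference

On $\mathcal E$, if $Au=0$ and $|I|\le\sqrt n$, then $\sqrt m\,\|u_I\|/2\le C\sqrt n\,\|u_{I^c}\|$. So every $u\in\ker A$ is *spread*, meaning that
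$$\|u_{I^c}\|\ge\theta\|u\|\quad\text{whenever }|I|\le\sqrt n,\qquad\text{where }\theta=c\sqrt{m/n}\le1.$$
A difference $X'-X$ of rank $r$ can be written as $BD$, with $B\in\mathbb R^{p\times r}$ injective and $DD^\top=nI_r$. If $X'$ and $X$ have equal measurements, then $DA^\top=0$.

Let $\mathcal D_r$ be the deterministic set of $D\in\mathbb R^{r\times n}$ such that $DD^\top=nI_r$, every vector in the row space of $D$ is spread, and $X+BD$ has at most $k$ outliers for some injective $B$. It suffices to show, for each $r\in[p]$ and large $n$, that
$$\Pr\big(\mathcal E\text{ holds and }DA^\top=0\text{ for some }D\in\mathcal D_r\big)\le e^{-n}. \tag{11}$$

#### 2) Part 2: A covering bound

Put $\eta=1/\lfloor n^{1/(4p)}\rfloor$. We claim that $\mathcal D_r$ meets at most $C^n\eta^{-r\Lambda}$ cubes of the grid of side $\eta$.

For $j\in[n]$ and a grid cube $E\subset\mathbb R^r$ meeting the ball of radius $\sqrt{rn}$, consider the statement that $X_j+Bw\in\mathcal Z$ for some $w\in E$. By quantifier elimination, it is decided by the signs of boundedly many polynomials in $B$ of bounded degree. The bounds do not depend on $X_j$ or $E$, which enter only as parameters. There are $n^{O(1)}$ such statements, so by (F2) they have $n^{O(1)}$ joint truth patterns as $B$ varies.

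Fix a pattern and an injective $B$ realizing it. Fix also a set $T$ of size $k$ containing the outliers, for which there are at most $2^n$ choices. Finally, fix a unit grid cube in $\mathbb R^{r\times n}$ meeting the ball of radius $\sqrt{rn}$. There are at most $C^n$ such cubes, because they lie in a ball of radius $2\sqrt{rn}$, whose volume is at most $C^n$.

Within this unit cube, a column in $T$ has $\eta^{-r}$ possible grid cubes. For $j\notin T$, the set $\{w:X_j+Bw\in\mathcal Z\}$ has dimension at most $Rr$, so by (F3) the pattern allows at most $C\eta^{-Rr}$ cubes for column $j$. Multiplying these counts proves the claim.

#### 3) Part 3: A small-ball bound

Fix $D\in\mathcal D_r$, and let $\zeta$ be a uniform sign vector. The set $I=\{j:\|D_j\|^2>r\sqrt n\}$ has size at most $\sqrt n$. Since the row space is spread,
$$\Psi=\sum_{j\notin I}D_jD_j^\top\succeq\theta^2nI_r,\qquad\text{and so}\qquad\sum_{j\notin I}\|\Psi^{-1/2}D_j\|^3\le\frac{r^{3/2}}{\theta n^{1/4}}.$$
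Condition on the signs in $I$ and apply (F4). Since $\eta^r\ge n^{-1/4}$, for all $t\ge\eta$ we obtain
$$\Pr(\|D\zeta\|\le t\sqrt n)\le C(t/\theta)^r+\frac{C}{\theta n^{1/4}}\le C(t/\theta)^r.$$
Using this at the radii $t,2t,3t,\dots$ gives
$$\mathbb E\exp\Big(-\frac{\|D\zeta\|^2}{t^2n}\Big)\le\sum_{\ell\ge1}e^{-(\ell-1)^2}C(\ell t/\theta)^r\le C(t/\theta)^r.$$
Independence of the rows of $A$ and Markov's inequality now yield
$$\Pr\big(\|DA^\top\|_{\mathrm F}\le t\sqrt{mn}\big)\le C^m(t/\theta)^{rm}. \tag{12}$$

#### 4) Putting the Results Together

Choose one member of $\mathcal D_r$ from each grid cube that it meets. On the event in (11), some chosen $D$ satisfies
$$\|DA^\top\|_{\mathrm F}\le\eta\sqrt{rn}\,\|A\|\le C\eta n.$$
Apply (12) with $t=C\eta\sqrt{n/m}$. For a given $D$, the probability of this inequality is at most $(C\eta n/m)^{rm}\le C^n\eta^{rm}$, because $(n/m)^m\le e^n$. The union bound gives
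$$C^n\eta^{r(m-\Lambda)}\le C^ne^{-Kn/(5p)}$$
for large $n$. A sufficiently large $K$ establishes (11), and with it the bound in Theorem 2(a).

The failure probability is $o(1)$, so the subsampling argument for Theorem 1(b) applies unchanged. Together with $m_{\{0,1\}}\ge m_{\mathbb R}$, it gives (3) for pools.

For part (b), a nonempty set is a coset exactly when it is closed under $(z_0,z_1,z_2)\mapsto z_1+z_2-z_0$. Choose $z_0,z_1,z_2\in\mathcal Z$ with $z_1+z_2-z_0\notin\mathcal Z$. For uniform $x\in\{0,1\}^n$ and $i\in[n]$, set
$$X^{(i)}_j=z_0+x_j(z_1-z_0)+\mathbf 1_{\{j=i\}}(z_2-z_0).$$
The salient support is $\{i\}$ if $x_i=1$, and is empty otherwise.

The measurements of every $X^{(i)}$ can be computed from $(A,Ax)$. Hence each bit of $x$ can be estimated from $(A,Ax)$ with error probability at most $\delta$. By Fano's inequality, the conditional entropy of $x$ given $(A,Ax)$ is at most $nh(\delta)$. It is also at least $n-m\log_2(n+1)$, since $Ax\in\{0,\dots,n\}^m$. This proves Theorem 2. ∎

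*Proof of Corollary 1.* If $\mathcal Z$ is a flat, translate it to a subspace and apply [1, Thm. 1], adjoining one known outlier to cover the case of none. Conversely, let all common items be equal, and place one fixed outlier at a uniform position. Given $A$, the observation takes at most $2^m$ values, so $2^m\ge(1-\delta)n$.

In the second case $R=0$, and $\mathcal Z$ is not a coset, because a real vector space has no nontrivial finite subgroup. Both parts of Theorem 2 apply.

A zero-dimensional semialgebraic set is finite, so these two cases exhaust $R=0$. The remaining case is (3) for pools. ∎

### D. Proof of Proposition 1

Write the segment from Section II-B as $\{w+xv:|x|<1\}$. Let $f$ be a density whose square root is smooth and compactly supported in $(-1,1)$. A shift of $f$ by $s$ has squared Hellinger distance $O(s^2)$ from $f$. Squared Hellinger distance is subadditive on products, so shifting a product of copies of $f$ by a vector $u$ changes it by at most $C\|u\|$ in total variation, with $C$ independent of the dimension.

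Fix $\epsilon$ with $C\epsilon\sqrt{2/\alpha}\le1/2$, and put $o=z_\epsilon+t_\epsilon v$ as in (7). Choose $j$ uniformly, and let $X_j$ be $z_\epsilon$ or $o$ with equal probability. For $i\ne j$, let $X_i=w+x_iv$, with the $x_i$ drawn independently from $f$.

Let $P$ be the orthogonal projection onto $\ker A$. Its trace is at least $\alpha n$, so $P_{jj}\ge\alpha/2$ with probability at least $\alpha/2$. In that case $u=Pe_j/P_{jj}$ satisfies
$$Au=0,\qquad u_j=1,\qquad\|u\|^2\le2/\alpha.$$
Replacing $z_\epsilon$ by $o$ then has the same effect on $Y$ as shifting each $x_i$, $i\ne j$, by $-t_\epsilon u_i$. Given $(A,j)$, the two laws of $Y$ are within $1/2$ in total variation, so the decoder errs with probability at least $1/4$. Its average error is at least $\alpha/8$. ∎

## III. Conclusions

For every tame common set, the cost of nonadaptive saliency sensing is determined by its densest flat, and agrees with the cost of reconstruction modulo $H$. For semialgebraic sets, pooled measurements attain the same rate, and a logarithmic number of pools suffices only when the set is a flat.

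Two questions remain open. First, our results concern exact measurements and worst-case outliers. For $0<R<1$, we have not determined the rate when outliers must stay a fixed distance from $\mathcal Z$.

Second, adaptive schemes require a different invariant. The set $\mathcal Z=(\mathbb R\times\{0\})\cup\{(0,1)\}$ has $R=1$, yet by Lemma 1 two rounds of $k+1$ measurements suffice. The first round recovers the second coordinates, which are binary with at most $k$ exceptions. The second recovers the first coordinates of the items whose second coordinate is one, which form a $k$-sparse vector.
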